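# Paying Levin's Constant Once: Runtime as Payoff in Universal Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies universal search on a stream of problem instances. A scheduler runs black-box solvers, any of which may fail to halt, until one of them solves the current instance. Levin's method is slower than solver $i$ by a factor $1/w_i$, where $w_i$ is the solver's prior weight, and it pays this factor on every instance.

We show that it suffices to pay the factor once. Let $r$ be the vector of runtimes of any solver $i$ on an arbitrary sequence of instances. Our randomized scheduler has expected total time $(1+\varepsilon)\|r\|_1+\tilde O\big(\|r\|_\infty/(\varepsilon w_i)\big)$. With $K$ solvers we obtain regret $\tilde O(\sqrt K\|r\|_2+K\|r\|_\infty)$. Neither bound needs a time limit or any control on the other solvers. Lower bounds show that both are tight up to logarithmic factors, and that no deterministic scheduler improves on Levin's factors. Finally, we extend the approach to rules that choose a solver from the features of the instance.

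## 1 Introduction

Universal search (Levin, 1973) is the classical way to combine a list of solvers for a problem whose solutions can be verified. Solver $j$ receives a share $w_j$ of the processor, so an instance that solver $i$ finishes in time $r$ is finished in time $r/w_i$. The well-known drawback is the factor $1/w_i$. It equals $K$ for a uniform portfolio of $K$ solvers, and it is exponential in the program length when the list contains all programs.

Hutter (2002) removes the factor for programs whose correctness and time bounds have formal proofs. Another line of work tries to reduce it by learning from earlier instances (Solomonoff, 1989; Wiering and Schmidhuber, 1996; Schmidhuber, 2004). Gagliolo and Schmidhuber (2008) cast this learning task as an adversarial bandit problem, but their regret grows with the longest runtime of any arm. When some solvers may run forever, they compete with time-sharing policies instead, and they note that their guarantee does not cover the best solver. This leaves a basic question: *can a scheduler that sees only halting times match the total time of the best solver, whatever the other solvers do?*

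Two examples show why the other solvers matter. A local-search SAT solver can be very fast on satisfiable formulas, but it never halts on an unsatisfiable one. A database may hold several plans for a recurring query, and one run of a bad plan can outlast the entire workload under a good plan. In both cases a bound in terms of the longest runtime is uninformative.

Our starting point is an idea that Schlisselberg et al. (2024) developed for stochastic bandits whose cost is the feedback delay. An unfinished play gives a lower bound on its cost, but no useful upper bound. They substitute a guessed threshold for the missing upper bound, discard every arm that exceeds it, even the optimal arm, and double the guess when no arm is left. The delay term in their regret then depends on the best arm's delay instead of the maximal delay. A running solver gives the same one-sided information, and we use the same remedy to answer the question above.

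| | Solvers | Total time, compared with solver $i$ |
|---|---|---|
| Levin (1973) | countably many | $\Vert r\Vert_1/w_i$ |
| Gagliolo and Schmidhuber (2008) | $K$ | $\Vert r\Vert_1+\tilde O\big(\sqrt{KD\Vert r\Vert_1}+\mathrm{poly}(K,D)\big)$ |
| This work | countably many | $(1+\varepsilon)\Vert r\Vert_1+\tilde O\big(\Vert r\Vert_\infty/(\varepsilon w_i)\big)$ |
| This work | $K$ | $\Vert r\Vert_1+\tilde O\big(\sqrt K\Vert r\Vert_2+K\Vert r\Vert_\infty\big)$ |

*Table 1: Guarantees for black-box solvers. The vector $r$ lists the runtimes of solver $i$. The quantity $D$ is the largest runtime of any solver on any instance, so it is infinite if a single run fails to halt.*

### 1.1 Our Contributions

We make no distributional assumption, and the scheduler is given no bound on any runtime. Our results are the following.

1. For countably many solvers, we reduce the leading constant from $1/w_i$ to $1+\varepsilon$. The factor $1/w_i$ multiplies only the longest single run of solver $i$ (Theorem 4.3). Both this term and the use of randomness are necessary (Section 4.3).
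2. For $K$ solvers, we determine the optimal regret up to logarithmic factors, for every profile of runtimes of the best solver (Theorems 5.1 and 5.2).
3. For $N$ rules that select a solver per instance, we obtain regret $\tilde O\big(\|r\|_\infty(\sqrt{KT\log N}+K\log N)\big)$ on $T$ instances, where $r$ lists the runtimes under the comparator rule (Theorem 6.1).

Throughout, time means the time given to the solvers. The scheduler's own bookkeeping is not charged.

### 1.2 Sharing vs Sampling - intuition

Suppose that $K$ solvers all need time 1. Sharing the processor equally costs $K$, while running one sampled solver costs 1. So a leading constant near 1 calls for sampling. A sampled solver may never halt, so each run also needs a cap.

It is not enough to double the cap when all solvers exceed it. A mediocre solver may meet the cap on every instance, while the best solver exceeds it once and is lost for good. We therefore also double the threshold whenever the cost of starting over has already been covered. In Section 4 this happens once enough time has passed. In Sections 5 and 6 the caps are random, and long or interrupted runs earn a credit that covers the restart.

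**Paper organization.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4, 5 and 6 treat countably many solvers, finitely many solvers and selection rules. Section 7 concludes. The longer proofs are in the appendix.

## 2 Related work

Hutter's (2002) algorithm has leading constant 5, which can be lowered to $1+\varepsilon$ (see Schmidhuber, 2004). Its guarantee is incomparable with ours. It holds on each single instance, but its benchmark is a provable time bound, whereas ours is the actual runtime. Adaptive Levin search (Wiering and Schmidhuber, 1996) updates the prior heuristically. The optimal ordered problem solver (Schmidhuber, 2004) is analyzed through bias-optimality, which retains the reciprocal of a program's probability as a factor.

Online selection among finitely many solvers has mostly been studied with a fixed time limit, after which an instance is abandoned (Streeter et al., 2007; Tornede et al., 2022). Bandit algorithms for unbounded losses need no limit, but their regret scales with the largest loss (Gagliolo and Schmidhuber, 2008; Chen and Zhang, 2023). One can make the losses finite by reserving an $\varepsilon$ share of the processor for a round robin. A small-loss bound then gives an additive term of order $K^2\|r\|_\infty/\varepsilon^2$, and hence regret of order $(KT)^{2/3}\|r\|_\infty$. Our bounds replace these by $K\|r\|_\infty/\varepsilon$ and, for $T\ge K$, by $\sqrt{KT}\|r\|_\infty$.

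Interrupting runs is also central in stochastic models, including restart strategies (Luby et al., 1993), renewal bandits (Cayci et al., 2019) and algorithm configuration (Kleinberg et al., 2017; Weisz et al., 2018). Geometrically growing budgets appear in several of these works and in Levin's method. The threshold scheme of Schlisselberg et al. (2024) was extended to linear bandits by Zhang et al. (2025).

Our bandit subroutine is assembled from known parts: the log-barrier (Foster et al., 2016), quadratic loss corrections (Wei and Luo, 2018), implicit exploration (Kocák et al., 2014) and arm-specific scales (Bubeck et al., 2017). Agarwal et al. (2017) also use negative regret to pay for restarts. The timeout distribution of Section 6 is adapted from randomized ski rental (Karlin et al., 1994).

## 3 Problem Setup

There is a finite or countable set of solvers. Solver $j$ needs time $r_t(j)\in[1,\infty]$ on instance $t$, including verification of its answer. Every instance has at least one finite runtime. The runtimes are arbitrary, fixed in advance and hidden from the scheduler.

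> **Protocol.** For $t=1,2,\dots$:
> 1. The scheduler divides one processor among runs of solvers on instance $t$. It may start, pause, resume or discard runs.
> 2. The instance is solved when a run of some solver $j$ has received time $r_t(j)$. The scheduler observes this and moves on.

Let $C_T$ be the total time spent on the first $T$ instances. For a comparator $i$ we write $r(i)=(r_1(i),\dots,r_T(i))$, or simply $r$. The *regret* against $i$ is $\mathbb E C_T-\|r\|_1$. In the upper bounds we assume $\|r\|_\infty<\infty$, since otherwise there is nothing to prove. In the analysis, the process stops when instance $T$ is solved. The notation $O(\cdot)$ hides only absolute constants.

**The barrier learner.** Sections 4 and 5 share one subroutine. Its parameters are a finite set $A$ and numbers $b_j,\gamma_j>0$ for $j\in A$. It keeps an active set $S$, initially $A$, and estimates $\hat L_j$, initially 0. It *draws* a solver $I$ from the distribution $p$ supported on $S$ that minimizes
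$$\sum_{j\in A}p_j\hat L_j+\sum_{j\in A}b_j\ln\frac{1+\gamma_j}{p_j+\gamma_j}.\tag{1}$$
After a draw it may be *fed* a value $y\in[0,b_I]$, and it then adds $y/(p_I+\gamma_I)$ to $\hat L_I$. Solvers may be removed from $S$ before the next draw. Put $\Lambda_j=2+\ln(1+1/\gamma_j)$.

**Lemma 3.1.** *Let $y_s$ be the values fed so far, and let $I_s$ be the corresponding draws. For every $i\in S$,*
$$\sum_s\Big(y_s-\frac{y_s^2}{2b_{I_s}}\Big)\le\Big(1+\sum_{j\in A}\gamma_j\Big)\hat L_i+\sum_{j\in A}b_j\Lambda_j .$$

The lemma holds on every sample path and is proved in Appendix A. Since $p_i/(p_i+\gamma_i)\le1$, the expected increase of $\hat L_i$ at a draw is at most the expected value that would be fed if $i$ were drawn.

## 4 Countably many solvers

In this section the solvers have weights $w_j>0$ with $\sum_jw_j\le1$. We present a subroutine, Capped Elimination Search (`CES`), and a main program, Doubling Elimination Search (`DES`). Fix $\varepsilon\in(0,1]$, and put $\delta=\varepsilon/20$ and $\gamma_j=\delta w_j$.

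### 4.1 CES Algorithm

`CES` receives a threshold $B$ and gives solver $j$ the cap $R_j=w_jB/\Lambda_j$. Thus $\sum_jR_j\le B/2$, and only finitely many caps are at least 1.

> **Algorithm 1: Capped Elimination Search (`CES`)**
>
> **Input:** threshold $B$.
>
> **Initialization:** a new barrier learner with $A=\{j:R_j\ge1\}$, $b_j=2R_j$ and $\gamma_j=\delta w_j$.
>
> While $S\neq\emptyset$ and the time spent in this call is less than $B/\delta$:
> 1. Draw $I$ and run it on the current instance for at most $R_I$.
> 2. If it finishes, in time $c$, feed $c+c^2/R_I$.
> 3. Otherwise remove $I$ and *sweep*: run the active solvers one at a time in increasing order of cap (ties by index), each up to its cap, until one finishes. Remove every solver that does not finish.

The sweep feeds nothing to the learner. This matters because the comparator must be charged only once per instance, however many solvers time out on it. The order of the sweep keeps its cost small.

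**Lemma 4.1.** *In one call to `CES`, the runs that time out and the successful runs of sweeps take total time at most $3B/2$. The whole call takes time at most $2B/\delta$.*

**Proof.** Each solver times out at most once, so timeouts cost at most $\sum_jR_j$.

Consider a sweep that is caused by the timeout of $I$ and ends with the success of $j$. If $j$ has not ended a sweep before, charge this run to $j$. Otherwise, every solver preceding $j$ in the order was removed by the end of that earlier sweep. Then $R_j\le R_I$, and we charge the run to $I$. Each solver is charged at most once in each way, and each charge is at most its cap. The total is at most $3\sum_jR_j\le3B/2$.

For the second claim, the last iteration starts before time $B/\delta$ and runs each solver at most once. ∎

Fix a comparator $i$ and define
$$B^*=\|r\|_\infty\Lambda_i/w_i .$$
A call is *good* if $B\ge B^*$.

**Theorem 4.2.** *A good call never removes $i$. Let $\ell$ be its duration, and let $\sigma$ be the sum of $r_t(i)$ over the instances it solves. Conditionally on the history before the call,*
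$$\mathbb E\ell\le(1+\delta)\,\mathbb E\sigma+4B+\frac{B^*}{B}\,\mathbb E\ell .$$

**Proof.** Let $a=B^*/B=\|r\|_\infty/R_i\le1$. Since $R_i\ge\|r\|_\infty\ge1$, solver $i$ belongs to $A$ and never times out. Hence every iteration solves one instance.

A fed value $y=c+c^2/R_I$ satisfies $y\le2c\le b_I$. It follows that $y-y^2/(2b_I)\ge c$. We also have $\sum_j\gamma_j\le\delta$ and $\sum_jb_j\Lambda_j\le2B$. Lemmas 3.1 and 4.1 therefore give
$$\ell\le(1+\delta)\hat L_i+4B.$$
The draw on instance $t$ increases $\hat L_i$ in expectation by at most $r_t(i)+r_t(i)^2/R_i\le(1+a)r_t(i)$. So $\mathbb E\ell\le(1+\delta)(1+a)\mathbb E\sigma+4B$. Multiplying by $1-a$ proves the claim. ∎

### 4.2 Doubling Elimination Search

The scheduler does not know $B^*$. The main program `DES` calls `CES` with $B=1,2,4,\dots$, and each call starts at the first unsolved instance.

**Theorem 4.3.** *For every input, every $T$ and every solver $i$, `DES` satisfies*
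$$\mathbb EC_T\le(1+\varepsilon)\|r\|_1+O\Big(\frac{\|r\|_\infty}{\varepsilon w_i}\,\log\frac2\varepsilon\,\log\frac2{\varepsilon w_i}\Big).$$

**Proof.** Let call $e$ have threshold $B_e=2^e$, and let $P_e$ be the probability that it starts. Define $\ell_e$ and $\sigma_e$ as above, with value zero if the call does not start. Each good call solves an instance, so the number of calls and $C_T$ are bounded. We use three estimates.

*Calls that are not good.* Their thresholds sum to at most $2B^*$. By Lemma 4.1 they take time at most $4B^*/\delta$.

*Thresholds of good calls.* The first good call has $B_e\le2B^*$. A good call returns only after time $B_e/\delta$, so every later call has $B_e\le2\delta\ell_{e-1}$. Hence
$$\sum_{e\text{ good}}B_eP_e\le2B^*+2\delta\,\mathbb EC_T.$$

*The terms $(B^*/B_e)\ell_e$.* Each is at most $2B^*/\delta$ by Lemma 4.1. At most $\lceil\log_2(1/\delta)\rceil$ good calls have $B^*/B_e>\delta$. The other good calls contribute at most $\delta C_T$ together.

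Now sum Theorem 4.2 over the good calls, and use $\sum_e\sigma_e\le\|r\|_1$. This gives
$$(1-9\delta)\,\mathbb EC_T\le(1+\delta)\|r\|_1+\Big(7+2\log_2\frac1\delta\Big)\frac{B^*}{\delta}.$$
Finally, $1-9\delta\ge1/2$ and $(1+\delta)/(1-9\delta)\le1+20\delta=1+\varepsilon$. ∎

Thus `DES` is asymptotically $(1+\varepsilon)$-competitive with every solver whose longest run is a vanishing fraction of its total time.

**Corollary 4.4.**

*(a) If the instances are i.i.d., then `DES` satisfies $\limsup_T\mathbb EC_T/T\le(1+\varepsilon)\inf_i\mathbb E\,r_1(i)$.*

*(b) There is a scheduler that satisfies, for every input and all $T$ and $i$,*
$$\mathbb EC_T\le\|r\|_1+O\Big(\frac{\sqrt T\,\|r\|_\infty}{w_i}\log^2\frac{2T}{w_i}\Big).$$

**Proof.** For (a), the expected maximum of $T$ i.i.d. integrable variables is $o(T)$. For (b), restart `DES` on instances $2^k,\dots,2^{k+1}-1$ with $\varepsilon=2^{-k/2}$, and sum the bounds over $k\le\log_2T$. ∎

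### 4.3 Lower Bound

The next theorem has two parts. The first says that the coefficients of $\|r\|_\infty$ must grow like the reciprocals of a prior. The second says that, for a uniform prior, the joint dependence $1/(\varepsilon w_i)$ is optimal.

**Theorem 4.5.** *Suppose a scheduler guarantees $\mathbb EC_T\le(1+\varepsilon)\|r(j)\|_1+c_j\|r(j)\|_\infty$ for all inputs, $T$ and $j$, where $c_j\ge0$. Then $\sum_j1/(c_j+2)\le4$. Moreover, among any $K\ge2$ solvers, one has $c_j\ge K/(192^2\varepsilon)-\varepsilon$.*

**Proof.** Fix a finite set of solvers and a large $H$. Let $a_j$ be the time that $j$ receives during the first $H$ time units of instance 1, if no run finishes.

Consider the input with $r_1(j)=H/(2(c_j+2))$ and all other runtimes infinite. The guarantee gives $\mathbb EC_1\le H/2$. By Markov's inequality, $a_j\ge r_1(j)$ with probability at least $1/2$. So $\mathbb Ea_j\ge H/(4(c_j+2))$, and the first claim follows from $\sum_ja_j\le H$.

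For the second claim, let $c$ be the largest of the $K$ coefficients, and give all other solvers infinite runtimes. Theorem 5.2 below, with $\rho_t\equiv1$, gives $\sqrt{KT}/32\le3\varepsilon T+3c$. Take $T=\lceil K/(192\varepsilon)^2\rceil$. ∎

**Deterministic schedulers.** Without randomness, learning across instances does not improve Levin's factors. Suppose a deterministic scheduler satisfies $C_T\le c_j\|r(j)\|_1+o(T)$ for each $j$, on every input with bounded runtimes. We claim that $\sum_j1/c_j\le1$. Levin's method with $w_j=1/c_j$ then has the same factors.

Fix $H$ and build the input one instance at a time. Let $a_t(j)$ be the time that the scheduler gives $j$ in the first $H$ units of instance $t$, if no run finishes. Set $r_t(j)=a_t(j)+1$. Then $C_T\ge HT$, while the total runtimes of any $K$ solvers sum to at most $(H+K)T$. Letting $T\to\infty$ shows that $\sum1/c_j\le1+K/H$, where the sum is over those $K$ solvers. Now let $H\to\infty$.

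## 5 Finitely many solvers

We now consider $K\ge2$ solvers. For $T\ge K$, Theorem 4.3 with a uniform prior and $\varepsilon=\sqrt{K/T}$ gives regret $\tilde O(\sqrt{KT}\|r\|_\infty)$. This is loose when a few runs are much longer than the rest, as is common with heavy-tailed runtimes. The subroutine Random Timeout Search (`RTS`) and the main program Doubling Timeout Search (`DTS`) give the right dependence on the whole vector $r$.

### 5.1 RTS Algorithm

`RTS` removes no solver and draws its caps at random. If $U$ is uniform on $[0,B]$ and $x\le B$, then $\mathbb E\min(x,U)=x-x^2/(2B)$. So charging an interrupted run only its elapsed time gives the comparator a quadratic discount. This discount absorbs the quadratic correction that the learner needs.

> **Algorithm 2: Random Timeout Search (`RTS`)**
>
> **Input:** threshold $B$ and $\varepsilon\in(0,1]$.
>
> **Initialization:** a new barrier learner with $A=[K]$, $b_j=9B$ and $\gamma_j=\varepsilon/K$. Let $\Lambda=2+\ln(1+K/\varepsilon)$.
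>
> Repeat the following *attempt* on the current instance:
> 1. Draw $I$, and independently draw $U$ uniformly from $[0,B]$.
> 2. Start a new run of $I$. If this is the first attempt on the instance, give this run the whole processor. Otherwise give it half, and give the other half to a round robin that shares its time equally among all $K$ solvers.
> 3. Stop when the instance is solved or the new run has received time $U$.
> 4. Let $\ell$ be the duration of the attempt. Feed $\ell+\ell^2/(4B)$.
> 5. Return if the sum of $\ell^2$ over this call is at least $288K\Lambda B^2$.

The round robin keeps its progress between attempts on the same instance, even when they belong to different calls.

### 5.2 Doubling Timeout Search

`DTS` calls `RTS` with $B=1,2,4,\dots$. For a comparator $i$ define
$$m_t=\min\Big\{r_t(i),\;K\min_jr_t(j)\Big\},\qquad m=(m_1,\dots,m_T).$$

**Theorem 5.1.** *For every input, every $T$ and every solver $i$, `DTS` satisfies*
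$$\mathbb EC_T\le(1+\varepsilon)\|r\|_1+O\big(\sqrt{K\Lambda}\,\|m\|_2+K\Lambda\|m\|_\infty\big).$$
*In particular, with $\varepsilon=1/T$ its regret is*
$$O\big(\sqrt{K\log(KT)}\,\|r\|_2+K\log(KT)\,\|r\|_\infty\big).$$

The first bound is stated with $m\le r$. So a long run of the comparator enters the additive term only if the instance is hard for every solver.

**Proof sketch.** Lemma 3.1 bounds the time of a call, plus a credit $\sum\ell^2/(8B)$, by $(1+\varepsilon)\hat L_i+9K\Lambda B$. When the call returns, half of the credit pays the term $9K\Lambda\cdot2B$ of the next call.

It remains to account for failed attempts, each of which charges the comparator again for the same instance. When $B$ is large compared with $m_t$, the other half of the credit reduces these charges to $O(m_t^2/B)$ per instance. For any $B$, the discount reduces them to $O(K\Lambda B)$ per call. We use the second estimate for small thresholds and the first for large ones. Appendix B gives the full proof. ∎

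### 5.3 Lower Bound

The bound is tight for every profile of runtimes, even when the scheduler is told the profile.

**Theorem 5.2.** *Let $K\ge2$ and $\rho\in[1,\infty)^T$. For every scheduler there is an input on which the best solver has runtimes $r_t\in[2\rho_t,3\rho_t]$ and the regret against it is at least*
$$\max\Big\{\frac{\sqrt K\,\|\rho\|_2}{32},\ \frac{K\|\rho\|_\infty}{2}\Big\}.$$

The proof, in Appendix D, adapts the argument of Auer et al. (2002). The additional point is that a scheduler can observe several solvers on one instance.

## 6 Selection rules

In practice the solver is often chosen from features of the instance. Let $\Pi$ be a set of $N\ge2$ rules. When instance $t$ arrives, each rule $\pi$ names a solver $\pi(t)\in[K]$, and the scheduler sees these names. In this section $r$ is the vector with entries $r_t(\pi(t))$ for a comparator rule $\pi$, and $T\ge2$ is known.

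Treating the rules as separate solvers would give a polynomial dependence on $N$. We use instead the following guarantee of Exp4 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 4.2). Consider $n$ rounds with $K$ arms and $N$ experts. In each round, the advice and the losses in $[0,1]$ may depend on the past but are fixed before the learner's draw. Then the expected total loss of Exp4 exceeds that of any fixed expert by at most $G=\sqrt{2nK\ln N}$.

Set
$$h=3+\ln T,\qquad n=2T+2+\lceil32h^2K\ln N\rceil,\qquad F=\lceil2hG\rceil.$$

> **Algorithm 3: Doubling Search over Rules**
>
> For $B=1,2,4,\dots$, start a new copy of Exp4 with horizon $n$, and repeat the following attempt until $F$ attempts have failed:
> 1. Draw $U\in[B,(1+\ln T)B]$ with $\Pr[U\le u]=T^{-1/2}e^{(u-B)/(2B)}$.
> 2. Give Exp4 the advice for the current instance, and run its choice $I$ for at most $U$.
> 3. Report the loss $\big(\min\{r_t(I),U\}+2B\cdot\mathbf 1\{r_t(I)>U\}\big)/(hB)$.

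**Theorem 6.1.** *For every input and every $\pi\in\Pi$, Algorithm 3 satisfies*
$$\mathbb EC_T\le\|r\|_1+O\Big(\|r\|_\infty\big(h^2\sqrt{KT\log N}+h^3K\log N\big)\Big).$$

The distribution of $U$ is chosen so that, for any runtime, the expected time saved by interrupting nearly cancels the expected penalty. The proof is in Appendix C.

## 7 Discussion

We showed that the multiplicative constant of universal search can be amortized using only halting times. A guessed threshold takes the place of the upper bound on the runtime that Hutter's method obtains from a proof. We also found the remaining overhead up to logarithmic factors.

Several questions remain. Our model does not charge for bookkeeping, and a version of `DES` whose bookkeeping is provably negligible would be of interest. We do not know which logarithmic factors are necessary, or whether regret $\tilde O(\|r\|_2/w_i)$ is possible with countably many solvers. Finally, Levin (2021) asks whether a problem such as 3-coloring has an algorithm that cannot be sped up tenfold on any infinite set of inputs. That question concerns individual instances, and our amortized bounds do not answer it.

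## A General Lemmas

**Proof of Lemma 3.1.** Let $\Phi$ be the minimum value of (1). Initially $\Phi\ge0$, and removing a solver cannot decrease it. Evaluating (1) at the point mass on $i$ gives
$$\Phi\le\hat L_i+\sum_jb_j\ln(1+1/\gamma_j).\tag{2}$$

Consider an update with minimizer $p$, draw $I$ and value $y$. Write $q_j=p_j+\gamma_j$. Let $p'$ be any distribution on $S$, and put $\theta_j=(p'_j+\gamma_j)/q_j$. By first-order optimality of $p$, the old objective at $p'$ is at least
$$\Phi+\sum_jb_j(\theta_j-1-\ln\theta_j)\ge\Phi+b_I(\theta_I-1-\ln\theta_I).$$
The update adds $p'_Iy/q_I=\theta_Iy-\gamma_Iy/q_I$ to this objective. Moreover,
$$\min_{\theta>0}\big\{b_I(\theta-1-\ln\theta)+\theta y\big\}=b_I\ln\Big(1+\frac y{b_I}\Big)\ge y-\frac{y^2}{2b_I}.$$
So $\Phi$ increases by at least $y-y^2/(2b_I)-\gamma_Iy/q_I$. Summing over the updates gives
$$\sum_s\Big(y_s-\frac{y_s^2}{2b_{I_s}}\Big)\le\Phi+\sum_j\gamma_j\hat L_j.\tag{3}$$

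We claim that $\gamma_j\hat L_j\le\gamma_j\hat L_i+2b_j$ for every $j$. This is clear if $j=i$ or if $\hat L_j$ was never updated. Otherwise, consider the moment just before its last update. Then $p_j>0$, and moving mass from $j$ to $i$ cannot decrease (1). Hence $\hat L_j-b_j/q_j\le\hat L_i-b_i/q_i\le\hat L_i$. After the update,
$$\hat L_j\le\hat L_i+\frac{b_j+y}{q_j}\le\hat L_i+\frac{2b_j}{\gamma_j}.$$
The claim follows because $\hat L_i$ never decreases. Substituting the claim and (2) into (3) proves the lemma. ∎

## B Finitely Many Solvers

**Proof of Theorem 5.1.** Number the attempts of all calls by $s$. Attempt $s$ has instance $t(s)$, threshold $B_s$, draws $I_s$ and $U_s$, and duration $\ell_s$. We call it a *retry* if it is not the first attempt on its instance.

For a first attempt let $x_s(j)=r_{t(s)}(j)$. For a retry let $x_s(j)$ be the minimum of $r_{t(s)}(j)$ and the work that the round robin still needs. The round robin needs $K\min_jr_t(j)$ in total, so $x_s(i)\le m_{t(s)}$ in a retry. The vector $x_s$ is determined by the input and the past. The attempt fails exactly when $U_s<x_s(I_s)$. Its duration is $\min\{x_s(I_s),U_s\}$ for a first attempt and twice that for a retry, so $\ell_s\le2B_s$.

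**Integrability.** Let $Z=K\sum_{t\le T}\min_jr_t(j)$. Retries take total time at most $2Z$. Since $\ell_s^2\le2B_s\ell_s$, a call returns only after time $144K\Lambda B$. So every call with $B\ge Z$ that returns contains a first attempt. The number of calls and their thresholds are therefore bounded. Each failed retry advances the round robin by $U_s$, which is at least $1/2$ with probability at least $1/2$. Hence the number of attempts has finite mean, and all sums below are integrable.

**Step 1: the credit pays for the restarts.** The fed value $y_s$ is at most $3\ell_s/2\le9B_s$. Therefore
$$y_s-\frac{y_s^2}{18B_s}\ge\ell_s+\frac{\ell_s^2}{8B_s}.$$
By Lemma 3.1, a call with threshold $B$ satisfies
$$\sum_{s\text{ in the call}}\Big(\ell_s+\frac{\ell_s^2}{8B}\Big)\le(1+\varepsilon)\hat L_i+9K\Lambda B.$$
A call that returns has $\sum\ell_s^2/(16B)\ge9K\Lambda\cdot2B$. Let $\hat y_s$ be the increase of $\hat L_i$ at attempt $s$. Summing over the calls gives
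$$C_T+\sum_s\frac{\ell_s^2}{16B_s}\le(1+\varepsilon)\sum_s\hat y_s+9K\Lambda.\tag{4}$$

**Step 2: the charges to the comparator.** Define
$$\mu_s=\min\{m_{t(s)},B_s\},\qquad f_s=\min\{x_s(I_s)/B_s,1\}.$$
Given the past and $I_s$, the attempt fails with probability $f_s$. Also $\ell_s\ge f_sU_s$, so
$$\mathbb E[\ell_s^2\mid\text{past},I_s]\ge f_s^2B_s^2/3.\tag{5}$$

Consider a first attempt on instance $t$, with threshold $B$ and $x=r_t(i)$. If $x\le B$, the conditional mean of $\hat y_s$ is at most $x-x^2/(2B)+x^2/(4B)$. If $x>B$, it is at most $B/2+B/12\le3x/4$. In both cases it is at most
$$x-\tfrac14\min\{x^2/B,\,x\}.$$
This minimum is nondecreasing in $x$ and nonincreasing in $B$. So it is at least $\mu_{s'}^2/B_{s'}$, where $s'$ is the successful attempt on instance $t$.

For a retry, the conditional mean of $\hat y_s$ is at most
$$3\,\mathbb E\min\{m_{t(s)},U_s\}\le3\min\{m_{t(s)},B_s/2\}\le3\mu_{s-1}.$$
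We assign this charge to the failed attempt $s-1$. Adding the two kinds of attempts,
$$\mathbb E\sum_s\hat y_s\le\|r\|_1+\mathbb E\sum_s\Big(3f_s\mu_s-(1-f_s)\frac{\mu_s^2}{4B_s}\Big).$$
Together with (4) and (5), this gives
$$\mathbb EC_T\le(1+\varepsilon)\|r\|_1+9K\Lambda+\mathbb E\sum_s\xi_s,\tag{6}$$
where
$$\xi_s=(1+\varepsilon)\Big(3f_s\mu_s-(1-f_s)\frac{\mu_s^2}{4B_s}\Big)-\frac{B_sf_s^2}{48}.$$

We split the attempts at the threshold
$$\bar B=\max\big\{576\|m\|_\infty,\ \|m\|_2/\sqrt{K\Lambda}\big\},$$
and drop the index $s$ where it is clear.

**Step 3: thresholds below $\bar B$.** If $f\le1/2$, the parenthesis in $\xi$ is at most $3f\mu-\mu^2/(8B)\le18Bf^2$. If $f>1/2$, it is at most $3fB\le6Bf^2$. Thus $\xi\le36Bf^2$.

Every call has $\sum\ell_s^2\le288K\Lambda B^2+4B^2\le289K\Lambda B^2$. By (5), the call with threshold $B$ contributes at most $108\cdot289\,K\Lambda B$ to $\mathbb E\sum_s\xi_s$. The thresholds below $\bar B$ sum to at most $2\bar B$, so their total contribution is $O(K\Lambda\bar B)$.

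**Step 4: thresholds at least $\bar B$.** Here $\mu=m_t\le B/576$ and $\xi\le6fm_t-Bf^2/48$. This is nonpositive when $f>1/2$, and it never exceeds $432m_t^2/B$. Hence
$$\xi\le864(1-f)\,m_t^2/\bar B.$$
Each instance has exactly one successful attempt, so $\mathbb E\sum_s(1-f_s)m_{t(s)}^2=\|m\|_2^2$. These attempts therefore contribute at most $864\|m\|_2^2/\bar B$.

Substituting Steps 3 and 4 into (6), and using $\|m\|_\infty\ge1$, proves the first bound. The second follows from $m\le r$ and $\|r\|_1/T\le\|r\|_\infty$. ∎

## C Selection Rules

**Proof of Theorem 6.1.** The reported losses lie in $[0,1]$. Since $n\ge32h^2K\ln N$, we have $2hG\le n/2$. So each copy of Exp4 makes at most $T+F\le n$ attempts. We pad the remaining rounds with zero losses. The cap $U$ is drawn independently of the choice of Exp4, so its guarantee applies. Multiplying the losses by $hB$, we see that a copy has regret at most $hBG$.

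In these units, a solver with runtime $x$ has expected loss
$$g(x)=\mathbb E\min\{x,U\}+2B\Pr[U<x]\le hB.$$
For $x\le B$ we have $g(x)=x$. For $B<x\le(1+\ln T)B$,
$$\mathbb E\min\{x,U\}=x-\int_B^x\Pr[U\le u]\,du=x-2B\big(\Pr[U<x]-T^{-1/2}\big).$$
So $g(x)=x+2B/\sqrt T$ on this interval, and $g$ is constant beyond it. Thus $g(x)\le x+2B/\sqrt T$ for all $x$.

Let copy $e$ have threshold $B_e=2^e$, and let $P_e$ be the probability that it starts. Let $\ell_e$ be its duration, $\nu_e$ its number of failed attempts, and $\sigma_e$ the comparator's total runtime on the instances it solves. The total loss of the copy is $\ell_e+2B_e\nu_e$.

**Copies with $B_e<\|r\|_\infty$.** Bound $g$ by $x+2B_e/\sqrt T$ on successful attempts and by $hB_e$ on failed ones. This gives
$$\mathbb E[\ell_e-\sigma_e]\le B_e\big(2\sqrt T+hF+hG\big).$$
These thresholds sum to at most $2\|r\|_\infty$.

**Copies with $B_e\ge\|r\|_\infty$.** Now the comparator's loss at each attempt equals its runtime, which is at most $B_e$. Hence
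$$\mathbb E[\ell_e+2B_e\nu_e]\le\mathbb E[\sigma_e+B_e\nu_e]+hGB_eP_e.$$
Copy $e+1$ starts only if $\nu_e=F\ge2hG$. Therefore
$$\mathbb E[\ell_e-\sigma_e]\le hG\,(B_eP_e-B_{e+1}P_{e+1}).$$
Every partial sum of these terms telescopes to at most $2hG\|r\|_\infty$.

Since $\sum_e\sigma_e\le\|r\|_1$, monotone convergence gives $\mathbb E\sum_e\ell_e\le\|r\|_1+O(h^2G\|r\|_\infty)$. Each attempt takes time at least 1, so all $T$ instances are solved almost surely, and $C_T=\sum_e\ell_e$. Finally, $G=O(\sqrt{KT\log N}+hK\log N)$. ∎

## D Lower Bounds

**Proof of Theorem 5.2.**

**The term $K\|\rho\|_\infty/2$.** Choose $t^*$ with $\rho_{t^*}=\|\rho\|_\infty$. On every other instance $t$, all solvers have runtime $2\rho_t$. On instance $t^*$, one uniformly random solver has runtime $2\rho_{t^*}$ and the rest never halt.

Order the solvers by the time at which they would have received $2\rho_{t^*}$ on this instance if no run finished. This order is independent of the random solver, whose expected position is therefore $(K+1)/2$. So the instance costs at least $(K+1)\rho_{t^*}$ in expectation. The regret is then at least $(K-1)\rho_{t^*}\ge K\|\rho\|_\infty/2$ for some choice of the solver.

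**The term $\sqrt K\|\rho\|_2/32$.** Put $V=\|\rho\|_2^2$. We may assume $\|\rho\|_\infty\le\sqrt{V/K}$, since otherwise the previous term is the larger one. Let $R$ be the largest regret against the best solver over inputs with all $r_t(j)\in\{2\rho_t,3\rho_t\}$. We may also assume $R\le\sqrt{KV}$.

Say that the scheduler *inspects* $j$ on instance $t$ when the total time it has given $j$ on that instance reaches $2\rho_t$. At that moment we reveal $r_t(j)$, breaking ties by index. The scheduler's behavior is a function of its coins and the revealed values.

Let $J_t$ be the first solver inspected on instance $t$, and let $k_t$ be the number of solvers inspected. The time spent on the instance is at least
$$r_t(J_t)+(k_t-1)\rho_t.\tag{7}$$
Indeed, if $k_t=1$ then $J_t$ solves the instance. If $k_t\ge2$, the time is at least $2k_t\rho_t\ge3\rho_t+(k_t-1)\rho_t$.

Let $\alpha=\frac18\sqrt{K/V}$, so that $\alpha\rho_t\le1/8$. Under $\mathbb P_0$, all runtimes are independent and take their two values with equal probability. The law $\mathbb P_j$ is the same, except that $r_t(j)=3\rho_t$ with probability $\frac12-\alpha\rho_t$. Under each law, $J_t$ is independent of the runtimes of instance $t$. Define
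$$X_j=\sum_t\rho_t^2\,\mathbf 1\{J_t=j\},\qquad W_j=\sum_t\rho_t^2\,\mathbf 1\{j\text{ is inspected on instance }t\}.$$

Under $\mathbb P_0$, (7) gives $\mathbb E_0\sum_t(k_t-1)\rho_t\le R$. Hence
$$\sum_j\mathbb E_0W_j\le V+\|\rho\|_\infty R\le2V.$$
Under $\mathbb P_j$, (7) gives
$$R\ge\alpha(V-\mathbb E_jX_j).\tag{8}$$

For $\Delta\le1/8$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12-\Delta)=-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. By the chain rule, the divergence between the laws of the scheduler's transcript under $\mathbb P_0$ and $\mathbb P_j$ is at most $4\alpha^2\mathbb E_0W_j$. Since $X_j\in[0,V]$, Pinsker's inequality yields
$$\mathbb E_jX_j\le\mathbb E_0X_j+\alpha V\sqrt{2\,\mathbb E_0W_j}.$$
Average over $j$, using $\sum_jX_j=V$ and the concavity of the square root:
$$\frac1K\sum_j\mathbb E_jX_j\le\frac VK+2\alpha V\sqrt{\frac VK}\le\frac{3V}4.$$
By (8), $R\ge\alpha V/4=\sqrt{KV}/32$. ∎
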